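# Perceiving social power from opinions alone in Friedkin-Johnsen influence networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing mechanisms for social power perception in the Friedkin-Johnsen model require individuals to be told the stubbornness, influence weights and perceptions of those who listen to them. We study when opinions alone are enough. A group of known size $n$ discusses a sequence of issues, starting from independent initial opinions with unknown distributions, and the opinions of $m$ members are observed exactly. For non-Gaussian initial opinions, two members suffice, whatever $n$ is. On every strongly 2-connected graph with self-loops and for almost all weights, the opinions of any two members determine the entire network and everyone's social power, up to relabeling the unobserved members. One member does not suffice. If $g$ unobserved members have Gaussian initial opinions, then almost every network with positive weights is determined if and only if $m\ge2$ and $g\le 2m-2$. For a fully Gaussian group this means $m\ge (n+2)/3$. For bounded initial opinions with nonzero fourth cumulants, we give a perception mechanism that needs a number of issues polynomial in $n$ and a condition number. Run in epochs under reflected appraisal, it reaches the equilibrium social power on almost every strongly 2-connected network for which that equilibrium is globally asymptotically stable.

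## I. Introduction

The social power of an individual is the share of a group's final opinions that can be traced to that individual's initial opinion [1]. In the Friedkin-Johnsen (FJ) model [2], it depends on every influence weight and on everyone's stubbornness. The theory of reflected appraisal nevertheless assumes that individuals know their power and adjust their self-weights to it [1], [3], [4]. How they could acquire this knowledge is therefore a basic question for the theory.

Tian, Fontan, Kawano, Zhang, Kashima and Johansson [5] answered it with a distributed perception dynamics. Their dynamics converges to the true social power on every fixed network of stubborn individuals and, under additional conditions, with reflected appraisals. It requires each individual to receive the susceptibility, the accorded weight and the current perception of everyone who listens to them. A discussion transmits none of these quantities: it transmits opinions, and in the opposite direction. Accordingly, [5] closes by proposing the study of perception based on opinions.

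FJ networks can be estimated when opinion data are available for the whole group; see [6] and the survey [7]. An individual, however, hears only a few others. For partially measured linear networks, the identifiability results of [8], [9] assume known inputs, together with a known topology or known node dynamics. With unknown noise acting on hidden states, second-order statistics do not identify the network in general [10]. Non-Gaussian noise is known to help, through independent component analysis (ICA) [11], [12]. The closest result of that kind known to us is due to Geiger et al. [13]. They identify the observed block of a vector autoregression, and part of its coupling to the hidden block, when there are no more hidden than observed variables. Social power depends on the hidden block as well, and almost the whole group may be hidden.

*Contribution.* We assume that the group size is known, that initial opinions are independent with unknown distributions, and that the opinions of $m$ individuals are observed exactly.

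First, we show that with non-Gaussian initial opinions, two observed individuals determine the entire network and all social powers, up to the names of the hidden individuals (Theorem 1 and Corollary 1). This holds for almost all weights on every strongly 2-connected graph with self-loops, and the graph need not be known. An individual who listens to one other person thus already receives the global information that defines social power. One's own opinions are not enough (Proposition 2).

Second, for networks with positive weights we find the exact number of individuals that must be observed when $g$ hidden individuals have Gaussian initial opinions. It is $\max\{2,\lceil g/2\rceil+1\}$ (Theorem 2). In a fully Gaussian group, slightly more than one third of the members must be observed (Corollary 2).

Third, we give an explicit perception mechanism for bounded initial opinions with nonzero fourth cumulants. The number of issues it needs is polynomial in $n$ and a condition number, and this number is itself polynomial for dense random networks (Theorem 3). With reflected appraisals updated in epochs, the mechanism inherits the global convergence of the true social power dynamics whenever that holds (Theorem 4).

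ICA and realization theory are standard tools. The new ingredient is that each individual, hidden or not, imprints its susceptibility as a zero of the observed transfer function, and that these zeros fix the hidden coordinates.

*Organization.* Section II formulates the problem. Section III treats perception from two individuals, and Section IV the Gaussian threshold. Section V presents the mechanism, and Section VI concludes. Longer proofs are in the appendices.

*Notation.* We write $\mathbf 1$, $I$ and $e_i$ for the all-ones vector, the identity and the standard basis vectors, $[v]=\operatorname{diag}(v)$, and $\Delta_n$ for the probability simplex. Unmarked norms are Euclidean or spectral, and $\sigma_{\min}$ is the least singular value. $M_{SH}$ is the submatrix with rows in $S$ and columns in $H$. The digraph $\mathcal G(M)$ has an edge $(i,j)$ when $M_{ij}>0$, and then $i$ *listens to* $j$. A digraph is *strongly 2-connected* if it is strongly connected and remains so after any one node is deleted. "Almost every" refers to Lebesgue measure.

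## II. Problem formulation

### A. Opinion dynamics and true social power

A group of $n\ge3$ individuals discusses issues $s=1,2,\dots$ according to
$$y(s,k+1)=AWy(s,k)+(I-A)y(s,0), \tag{1}$$
where $W$ is row-stochastic and $A=\operatorname{diag}(a_1,\dots,a_n)$ contains the susceptibilities $a_i\in[0,1)$. Put $M=AW$. Since $A=[M\mathbf 1]$, the matrix $M$ specifies (1). We call any nonnegative matrix with row sums below $1$ a *network*. It is *positive* if all its entries are positive.

Let $B=M-A$, so that $B\mathbf 1=0$. Then $y(s,k)=V(k)y(s,0)$, where
$$V(0)=I,\qquad V(k+1)-V(k)=M^kB. \tag{2}$$
The limit of $V(k)$ and the *true social power* are
$$V=(I-M)^{-1}(I-A)=I+(I-M)^{-1}B,\qquad x=V^\top\mathbf 1/n. \tag{3}$$

**Assumption 1.** The vectors $y(s,0)$ are independent and identically distributed over issues. Their components are independent, with standard deviations $\sigma_i\in(0,\infty)$.

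We write $\Sigma=[\sigma]$. A *model* is a network together with a distribution of initial opinions that satisfies Assumption 1.

### B. Perception from opinion records

The individuals in $S=\{1,\dots,m\}$ are *observed*. The other $h=n-m$ individuals form the *hidden* set $H$. Let $G\subseteq H$ be the set of hidden individuals whose initial opinions are Gaussian, and let $g=|G|$. With $E=[I_m\ \ 0]$, the *record* of issue $s$ is
$$r(s)=\big(Ey(s,k)\big)_{k=0}^{2n}=R(M)\,y(s,0), \tag{4}$$
where $R(M)$ stacks the matrices $EV(k)$. Note that $R(M)\mathbf 1=\mathbf 1$.

Two models on $n$ individuals are *equivalent* if their records have the same distribution. A model is *perceivable* if every equivalent model has the same network, up to a relabeling of the hidden individuals. The records of a perceivable model thus determine $x_i$ for each $i\in S$, and the list of the hidden individuals' powers.

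**Problem** (Social power perception from opinions).

(i) Find how many individuals must be observed for a model to be perceivable.

(ii) Design a mechanism that computes perceived social power from records alone, both on a fixed network and under reflected appraisals.

## III. Perception from two individuals

### A. Networks with the same records

The transfer function associated with (2) factors as
$$\Gamma(z)=E+E(zI-M)^{-1}B=E(zI-M)^{-1}(zI-A). \tag{5}$$
Its $j$-th column vanishes at $z=a_j$, provided $a_j$ is not an eigenvalue of $M$. The following condition excludes competing zeros. Let $Z_j(z)$ be the matrix obtained by stacking $E$ on all rows of $M-zI$ except the $j$-th.

**Definition 1** (Regular network). A network $M$ is *regular* for $S$ if

(i) $\mathcal G(M)$ is strongly connected and the $a_i$ are not all equal;

(ii) $Z_j(z)$ has full column rank for all $j$ and all $z\in\mathbb C$;

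(iii) no $a_j$ is an eigenvalue of $M$.

Its *condition number* is
$$\kappa=\max_{j,\ z\in[0,1]}\max\Big\{1,\ \|(M-a_jI)^{-1}\|,\ 1/\sigma_{\min}(Z_j(z))\Big\}.$$

**Proposition 1** (Regularity is generic). *Let $\mathcal G$ be a strongly connected digraph with all self-loops. Suppose that every nonempty set $\mathcal K\subseteq H$ has at least two listeners outside $\mathcal K$. Then almost every network with graph $\mathcal G$ is regular.*

*Proof.* Treat the edge weights as complex variables. If Definition 1(ii) fails, some $v\neq0$ with support $\mathcal K\subseteq H$ satisfies $(Mv)_l=zv_l$ for all $l\ne j$. For fixed $j$ and $\mathcal K$, the pairs $(z,v)$, with $v$ taken up to scale, form a variety of dimension $|\mathcal K|$. Given such a pair, the $l$-th equation is a nontrivial affine condition on row $l$ of $M$ whenever $l$ belongs to or listens to $\mathcal K$. This gives at least $|\mathcal K|+1$ independent conditions. The exceptional weights therefore lie in a proper algebraic subset.

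In the polynomial $\det(M-a_jI)$, the product $\prod_{l\ne j}M_{ll}$ has coefficient $M_{jj}-a_j\not\equiv0$. Hence (iii) also fails only on a proper algebraic subset, and the same is clear for (i). ∎

The next lemma describes all networks whose record matrices differ by a change of variables in the initial opinions.

**Lemma 1** (Equivalent realizations). *Let $M$ be a network.*

*(i) Let $P,U$ be invertible and $A'$ diagonal, with $EP=EU=E$, $P\mathbf 1=\mathbf 1$ and*
$$M(U-P)-(U-P)A'=PA'-AP. \tag{6}$$
*If $M'=U^{-1}MU$ is a network, then its susceptibility matrix is $A'$, and*
$$R(M')=R(M)P,\qquad V'=I+U^{-1}(V-I)P. \tag{7}$$

*(ii) If $M$ is regular, then $(E,M,B)$ is a minimal realization and $R(M)$ has rank $n$. Moreover, every network $M'$ with $R(M')=R(M)P$ for an invertible $P$ arises as in (i).*

*Proof.* (i) Equation (6) is equivalent to $M'-A'=U^{-1}BP$. Multiplying by $\mathbf 1$ gives $M'\mathbf 1=A'\mathbf 1$. So $B'=U^{-1}BP$, and (7) follows from (2) and (3).

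(ii) By Definition 1(ii) and the Hautus test, $(E,M)$ is observable. The matrix $-B$ is the Laplacian of a strongly connected digraph. Its kernel is therefore spanned by $\mathbf 1$, and its left kernel by a positive vector $w$. If $(M,B)$ were uncontrollable, then $w^\top A=w^\top M=\lambda w^\top$ for some $\lambda$, and all $a_i$ would be equal. This proves minimality.

If $R(M)y=0$, then $Ey=0$, and $By=0$ by observability. Hence $y=0$.

Now let $R(M')=R(M)P$. The first block row gives $EP=E$, and $R(M)P\mathbf 1=\mathbf 1=R(M)\mathbf 1$ gives $P\mathbf 1=\mathbf 1$. The systems $(E,M',B')$ and $(E,M,BP)$ have order $n$ and share their first $2n$ Markov parameters, hence all of them. The second is minimal, so the two are similar [14]. That is, $EU=E$, $M'=U^{-1}MU$ and $B'=U^{-1}BP$ for an invertible $U$. This gives (6). ∎

### B. Two observed individuals suffice

We use the Darmois-Skitovich theorem [15]: if $\xi_1,\dots,\xi_n$ are independent and two linear forms $\sum_l b_l\xi_l$ and $\sum_l c_l\xi_l$ are independent, then $\xi_l$ is Gaussian whenever $b_lc_l\ne0$. The next lemma is the usual ICA argument [11], with the scale fixed by $P\mathbf 1=\mathbf 1$.

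**Lemma 2** (Separation of initial opinions). *Let $M$ be regular, and let $M'$ be the network of an equivalent model. After relabeling the hidden individuals of $M'$, we have $R(M')=R(M)P$ with $P=\Sigma Q\Sigma'^{-1}$, where $Q$ is orthogonal. Both $P$ and $Q$ agree with $I$ outside the block $G\times G$.*

*Proof.* The range of the covariance of the record equals the range of $R(M)$, and also that of $R(M')$. Hence $R(M')=R(M)P$ with $P$ invertible, and the initial opinions $y$ have the same law as $Py'$. Comparing covariances shows that $Q=\Sigma^{-1}P\Sigma'$ is orthogonal.

Let $j\in H\setminus G$. Since $y_j$ is not Gaussian, $P_{jl}\ne0$ for some non-Gaussian $y'_l$. By the Darmois-Skitovich theorem, $P_{jl}$ is the only nonzero entry of its column. By orthogonality of $Q$ it is also the only one of its row, and $P\mathbf 1=\mathbf 1$ gives $P_{jl}=1$. For $j\in S$, row $j$ of $P$ is $e_j^\top$ because $EP=E$, so column $j$ is $e_j$ by orthogonality. Relabeling completes the proof. ∎

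**Theorem 1** (Perception with non-Gaussian opinions). *Suppose that Assumption 1 holds, $M$ is regular and $g\le1$. Then the model is perceivable.*

*Proof.* For an equivalent model, Lemma 2 and $P\mathbf 1=\mathbf 1$ give $P=I$ after relabeling. Take $U$ from Lemma 1(ii) and let $v=(U-I)e_j$. Then $Ev=0$, and column $j$ of (6) reads
$$(M-a_j'I)v=(a'_j-a_j)e_j. \tag{8}$$
Thus $Z_j(a_j')v=0$, and so $v=0$. This holds for every $j$, so $U=I$ and $M'=M$. ∎

**Corollary 1** (Any two individuals). *On a strongly 2-connected graph with all self-loops, almost every network has the following property. Under Assumption 1 with non-Gaussian initial opinions, the records of any two individuals determine the network and all social powers, up to relabeling the other $n-2$ individuals.*

*Proof.* Let $\mathcal K\subseteq H$ be nonempty, and let $j\notin\mathcal K$ listen to it. Some observed individual differs from $j$ and has a path to $\mathcal K$ that avoids $j$. This path provides a second listener. Apply Proposition 1 and Theorem 1. ∎

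The competing network $M'$ is arbitrary in these statements. It need not be regular or have the same graph.

**Remark 1** (Dependent opinions). Theorem 1 remains true if independence is replaced, in both models, by the requirement that the initial opinion vector has support $[0,1]^n$. Comparing the supports of the records gives $R(M')=R(M)P$ with $P[0,1]^n=[0,1]^n$. Such a $P$ is a permutation matrix, and the rest of the proof is unchanged.

### C. One observed individual does not suffice

**Proposition 2** (Own opinions are ambiguous). *Let $m=1$ and $n\ge3$. For every $M$ in a nonempty open set of positive networks, there is a positive network $M'$ with the same first row such that $R(M')=R(M)$ and $x_1'\neq x_1$.*

Proposition 2 is proved in Appendix B. For $m=1$ each column of (5) is a scalar function, and it can have other zeros that compete with $a_j$. Since the first rows agree, knowing one's own susceptibility and weights does not remove the ambiguity.

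**Example 1** (Same opinions, different power). Let
$$M=\begin{bmatrix}0.1&0.2&0.1\\0.1&0.2&0.1\\0.1&0.2&0.6\end{bmatrix},\qquad M'=\begin{bmatrix}0.1&0.2&0.1\\0.125&0.25&0.125\\0.05&0.3&0.55\end{bmatrix}.$$
Lemma 1(i) applies with $P=I$ and $U=[e_1,\ 0.8e_2+0.4e_3,\ e_3]$. From any initial opinions, individual 1 follows the same trajectory in both networks. Yet $x_1=0.36$ and $x_1'=0.35$.

## IV. Gaussian initial opinions: the exact threshold

The initial opinions of hidden Gaussian individuals can be separated only up to the rotation $Q$ of Lemma 2. The zeros of (5) must then determine $Q$ as well, and this takes more observed individuals.

**Theorem 2** (Observation threshold). *Let $m\ge2$ and fix $G\subseteq H$. Consider the models with a positive network $M$ and standard deviations $\sigma$ whose hidden Gaussian individuals are exactly those in $G$.*

*(i) If $g\le 2m-2$, then for every $\sigma$ and almost every $M$, the model is perceivable.*

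*(ii) If $g=2m-1$, then for all $(M,\sigma)$ in a nonempty open set, there is an equivalent model with $x_i'\ne x_i$ for every $i\in S$.*

*(iii) If $g\ge2m$, then for almost every $(M,\sigma)$ and every $i\in S$, the values $x_i'$ of the equivalent models cover an open interval containing $x_i$.*

Theorem 2 is proved in Appendix B. Together with Proposition 2, it solves Problem (i) for positive networks: perception is possible for almost every $(M,\sigma)$ exactly when $m\ge\max\{2,\lceil g/2\rceil+1\}$. Below this threshold, the ambiguity affects even the observed individuals' own powers. Taking $g=n-m$ gives the following.

**Corollary 2** (One third of the group). *Let all initial opinions be Gaussian. The model is perceivable for almost every $(M,\sigma)$ with $M$ positive if and only if $m\ge(n+2)/3$.*

A parameter count explains where the threshold lies. The rotation and the susceptibilities in $G$ have $g(g+1)/2$ degrees of freedom, and the zeros of (5) impose $mg$ equations. The two numbers agree at $g=2m-1$. This resembles the Ledermann bound in factor analysis [16]. As in that setting, counting does not prove global uniqueness. Nor does it show that the remaining freedom changes social power.

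## V. A data-driven perception mechanism

### A. Static social power

**Assumption 2.** In addition to Assumption 1, each initial opinion lies in $[0,1]$ and has a fourth cumulant of absolute value at least $\beta>0$.

For instance, uniform initial opinions satisfy Assumption 2. The following mechanism uses the records of $2s$ issues. Step 1 is a cumulant-matrix form of ICA [17], [18], and Step 2 is the Ho-Kalman algorithm [14].

1. *Separate.* Form the differences $w_t=r(2t)-r(2t-1)$ for $t\le s$, and express them in any basis of their span, which should have dimension $n$. Put $J_2=\frac1s\sum_t w_tw_t^\top$, draw $u\sim\mathcal N(0,J_2^{-1})$, and put
$$J_4=\frac1s\sum_t(u^\top w_t)^2w_tw_t^\top-(u^\top J_2u)J_2-2J_2uu^\top J_2 .$$
Regard the $n$ eigenvectors of $J_4J_2^{-1}$ as records, and scale them so that they sum to $\mathbf 1$. They are the columns of a matrix $\hat R$ with block rows $\hat R_0,\dots,\hat R_{2n}$. Order the columns so that, for $i\in S$, the largest entry in row $i$ of $\hat R_0$ is in column $i$.

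2. *Realize.* Compute a realization $(\tilde E,\tilde M,\tilde B)$ of order $n$ with $\tilde E\tilde M^k\tilde B=\hat R_{k+1}-\hat R_k$ for $k<2n$. Put $\hat\Gamma(z)=\hat R_0+\tilde E(zI-\tilde M)^{-1}\tilde B$.

3. *Locate the zeros.* For each $j$, let $\hat a_j$ minimize $\|\hat\Gamma(z)e_j\|$ over those $z\in\{0,1/s,\dots,1\}$ that are not eigenvalues of $\tilde M$. Let $\tilde U$ have columns $(\tilde M-\hat a_jI)^{-1}\tilde Be_j$.

4. *Perceive.* Output
$$\hat M=\tilde U^{-1}\tilde M\tilde U,\qquad p=\big(I+\tilde U^{-1}(I-\tilde M)^{-1}\tilde B\big)^\top\mathbf 1/n .$$

If some step is undefined, the outputs are set to zero.

**Theorem 3** (Polynomially many issues suffice). *There are universal polynomials $q_1,q_2$ such that the following hold for all $\varepsilon,\delta\in(0,1)$.*

*(i) Suppose that Assumption 2 holds, $M$ is regular and*
$$s\ge q_1(n,1/\beta,1/\delta)\,\kappa^4/\varepsilon^2 .$$
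*Then, with probability at least $1-\delta$, we have $\|p-x\|_1\le\varepsilon$ and $\|\hat M-M\|\le\varepsilon$ after relabeling the hidden individuals.*

*(ii) Let $m\ge2$, and let $M$ be a random network whose entries are independent with densities at most $\phi$. Then $M$ is almost surely regular, and $\kappa\le q_2(n,\phi,1/\delta)$ with probability at least $1-\delta$.*

Theorem 3 is proved in Appendix C. Part (ii) covers, for example, entries uniform on $[0,1/n]$. For such networks, two observed individuals and polynomially many issues reveal everyone's social power. The conditioning of the observability matrix does not enter the bound, because Step 1 errs only by a change of variables in the initial opinions, which leaves Step 2 exact. That conditioning does govern the precision required of the observations.

**Remark 2** (Exact observations are essential). Let $M$ be positive and $k_0=\lfloor(n-1)/m\rfloor$. Choose $v\ne0$ with $EM^kv=0$ for all $k<k_0$, and a small $w\neq0$ with $w^\top\mathbf 1=0$. By (2), the networks $M$ and $M+vw^\top$ give the same observed opinions up to time $k_0$. For initial opinions in $[0,1]$, the later ones differ by at most $2a_{\max}^{n/m}/(1-a_{\max})$, where $a_{\max}=\max_ia_i$. Adversarial observation errors of this size make the two networks indistinguishable.

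### B. Reflected appraisals

Let $C$ be a row-stochastic, zero-diagonal relative influence matrix, and let $W(\gamma)=[\gamma]+(I-[\gamma])C$ for self-appraisals $\gamma\in[0,1]^n$. Write $F(\gamma)$ for the true social power of the network $AW(\gamma)$. The true social power dynamics of [4] is the iteration of $F$.

Suppose that each individual observes only itself and one fixed other individual. Issues are grouped into epochs $t=1,2,\dots$, and epoch $t$ has $2^{t+1}$ issues. During epoch $t$, individual $i$ uses the self-appraisal
$$\gamma_i(t)=(1-1/t)\,p_i(t-1)+\omega_i(t)/t, \tag{9}$$
where the $\omega_i(t)$ are independent and uniform on $[0,1]$. At the end of the epoch it runs the mechanism on its records from that epoch. It takes its own component of the output, clipped to $[0,1]$, as $p_i(t)$.

**Theorem 4** (Perception with reflected appraisals). *Suppose that Assumption 2 holds, and fix a strongly 2-connected graph for $C$. For almost every $(A,C)$ with this graph,*

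*(i) $p(t)-F(\gamma(t))\to0$ almost surely;*

*(ii) if $x^*$ is a globally asymptotically stable fixed point of $F$ on $\Delta_n$, then $p(t)\to x^*$ and $\gamma(t)\to x^*$ almost surely.*

Theorem 4 is proved in Appendix D. The hypothesis of (ii) concerns only the true dynamics. It holds, for example, when $a_{\max}<n/\big(n+2(1+\sum_ja_j-\min_ja_j)\big)$, since $F$ is then a contraction [4, Theorem 4].

## VI. Conclusion

Under independent initial opinions and exact observation, the information that defines social power reaches an individual through the discussion itself. For non-Gaussian opinions, two individuals carry all of it on almost every strongly 2-connected network with self-loops. For Gaussian opinions on positive networks, at least $(n+2)/3$ individuals are needed, and that many suffice.

The mechanism of Section V shows what can be inferred from opinions. It demands far more computation than the dynamics of [5] and is not meant as a cognitive model. The Gaussian threshold on sparse graphs, and the accuracy attainable from coarse observations, remain open.

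## Appendix A: Auxiliary lemmas

Put $N=M_{SH}$, $K=M_{HH}$, $T=\Sigma_{HG}$ and $A_G=A_{GG}$. The key system is
$$NY=0,\qquad KY-Y(A_G+D)=TD, \tag{10}$$
where the unknowns are $Y\in\mathbb R^{H\times G}$ and a symmetric $D\in\mathbb R^{G\times G}$. When needed, we pad $Y$ and $D$ with zeros to size $n\times n$. The linearization of (10) at the zero solution is
$$NY=0,\qquad KY-YA_G=TD. \tag{11}$$
For invertible $L$, both systems are invariant under
$$(N,K,T,Y)\mapsto(NL^{-1},LKL^{-1},LT,LY). \tag{12}$$
The linear map $M\mapsto(N,K,A_G)$ is onto, since the block $M_{HS}$ can be used to adjust the row sums.

**Lemma A.1** (Reduction).

*(i) If $M$ is regular, its susceptibilities are distinct, and (10) has no solution with $D\neq0$, then the model is perceivable.*

*(ii) Let $(Y,D)$ solve (10). Suppose that $A+D=QA'Q^\top$, where $A'$ is diagonal, $Q$ is orthogonal and agrees with $I$ outside $G\times G$, and $Q^\top\Sigma^{-1}\mathbf 1>0$. Put*
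$$\Sigma'=[Q^\top\Sigma^{-1}\mathbf 1]^{-1},\qquad P=\Sigma Q\Sigma'^{-1},\qquad U=P+YQ\Sigma'^{-1}.$$
*If $U$ is invertible and $M'=U^{-1}MU$ is a network, then (7) holds and $M'$ is the network of an equivalent model.*

*Proof.* For $P=\Sigma Q\Sigma'^{-1}$, set $Y=(U-P)\Sigma'Q^\top$ and $D=QA'Q^\top-A$. Multiplying (6) on the right by $\Sigma'Q^\top$ turns it into $MY-Y(A+D)=\Sigma D$. If $Y$ is supported on $H\times G$ and $D$ on $G\times G$, this equation is (10).

(i) Take $P,Q,U$ for an equivalent model from Lemmas 1 and 2. For $j\notin G$ we have $Pe_j=e_j$, so (8) gives $Ue_j=e_j$ and $a'_j=a_j$. Together with $EU=EP$, this shows that $Y$ and $D$ have the stated supports. Hence $D=0$. Each column of $Y$ then satisfies $EYe_j=0$ and $MYe_j=a_jYe_j$, so $Y=0$ by observability, and $U=P$. Since $QA'Q^\top=A$ has distinct diagonal entries, $Q$ is a signed permutation matrix. With $P\mathbf 1=\mathbf 1$, it follows that $U=P$ is a permutation matrix, and it fixes $S$.

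(ii) We have $EP=EU=E$ and $P\mathbf 1=\mathbf 1$, so Lemma 1(i) applies. The initial opinions $P^{-1}y$ produce the same records in $M'$ as $y$ does in $M$. They coincide with $y$ outside $G$, and on $G$ they are jointly Gaussian with diagonal covariance. Their components are therefore independent. ∎

We say that $(N,K)$ is in *chain form* if the $h$ coordinates are split into $m$ nonempty chains as follows. On a chain of length $\nu$, the corresponding row of $N$ reads the first coordinate, $(Kv)_l=v_{l+1}$ for $l<\nu$, and $(Kv)_\nu=0$.

By the dual of Brunovský's theorem [19], every observable pair with $\operatorname{rank}N=m$ can be brought to chain form by changes of basis in $\mathbb R^h$ and $\mathbb R^m$ and an output injection $K\mapsto K+L'N$. The number of chains of length at least $2$ is $\operatorname{rank}\left[\begin{smallmatrix}N\\NK\end{smallmatrix}\right]-m$. Output injection does not affect (10), because $NY=0$.

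**Lemma A.2** (Solvability on chains). *Let $(N,K)$ be in chain form. The system $NY=0$, $KY-Y\Lambda=X$ has at most one solution $Y$. It has one if and only if $\sum_{l=1}^{\nu}X_l\Lambda^{\nu-l}=0$ on every chain, where $X_1,\dots,X_\nu$ are the rows of $X$ on that chain.*

*Proof.* On a chain the system reads $Y_1=0$ and $Y_{l+1}=Y_l\Lambda+X_l$ for $l\le\nu$, with $Y_{\nu+1}=0$. ∎

**Lemma A.3** (Generic uniqueness). *Let $1\le g\le\min\{h,2m-2\}$, and let $T\in\mathbb R^{h\times g}$ have rank $g$. For almost every $(N,K,A_G)$ with $A_G$ diagonal, (10) has no solution with $D\ne0$.*

*Proof.* If $h\le m$, almost every $N$ is injective, so $Y=0$ and $D=0$. Let $h>m$. All sets below are semialgebraic. The matrices $T$ of rank $g$ form a single orbit under (12), so their exceptional sets are linear images of one another. By Fubini's theorem, it suffices to fix a generic $(N,K,A_G)$ and show that the exceptional $T$ form a null set.

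*Counting the matrices $D$.* Let $\mathcal U$ be the range of $D\ne0$, and write
$$\dim\mathcal U=r,\qquad \dim(\mathcal U+A_G\mathcal U)=r+e .$$
Then $r\ge1$, $0\le e\le r$ and $r+e\le g$.

Consider the pairs $(\mathcal U,\Lambda)$, with $\dim\mathcal U=r$ and $\Lambda\in\mathbb R^{g\times g}$, for which the map $\mathcal U\to\mathbb R^g/\mathcal U$ induced by $\Lambda$ has rank $e$. They form a set of dimension
$$r(g-r)+g^2-(r-e)(g-r-e)=g^2+e(g-e).$$
So for $\Lambda$ outside a null set, the admissible $\mathcal U$ form a set of dimension at most $e(g-e)$. This null set is invariant under conjugation. It cannot contain an open set of diagonal matrices, because their conjugates would contain an open set of matrices. The bound therefore holds for almost every diagonal $A_G$. Hence the symmetric matrices $D$ of type $(r,e)$ form a set of dimension at most $e(g-e)+r(r+1)/2$.

*Counting the conditions on $T$.* For generic $(N,K)$ we may assume chain form, with $b=\min\{m,h-m\}$ chains of length at least $2$. By Lemma A.2, a solution of (10) requires
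$$\sum_{l=1}^{\nu}T_lD(A_G+D)^{\nu-l}=0 \tag{13}$$
on every chain. The rows of $D$ span $\mathcal U$. Together with the rows of $D(A_G+D)$, they span $\mathcal U+A_G\mathcal U$. For fixed $D$, each chain thus imposes at least $r$ independent linear conditions on its rows of $T$, and at least $r+e$ if $\nu\ge2$. In total there are at least $mr+be$ conditions.

*Comparison.* The exceptional $T$ of type $(r,e)$ form a set of dimension at most $hg+\theta$, where
$$\theta=\tfrac{r(r+1)}2+e(g-e)-mr-be=\tfrac{r(r+1)}2-e^2-m(r-e)-ce$$
and $c=\min\{2m,h\}-g\ge0$. Since $2m\ge g+2\ge r+e+2$,
$$\theta\le-\tfrac{r-e}{2}-\tfrac{e(e-1)}2-ce .$$
This is negative unless $r=e=1$ and $c=0$.

In that remaining case $h=g<2m$, so $h=m+b$ and all chains have length at most $2$. Moreover $D=\pm ww^\top$, with $w$ and $(A_G+D)w$ linearly independent. Then (13) gives $Tw=0$, so $T$ lies in the null set of rank-deficient matrices. ∎

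## Appendix B: Proofs of Theorem 2 and Proposition 2

### A. Proof of Theorem 2(i)

Since $m\ge2$, Proposition 1 applies to the complete graph. Almost every positive network is therefore regular, and has distinct susceptibilities. For $g=0$, use Theorem 1. For $g\geq 1$, combine Lemmas A.1(i) and A.3 with the surjectivity of $M\mapsto(N,K,A_G)$. ∎

### B. Proofs of Theorem 2(ii) and Proposition 2

We treat both statements together. For Proposition 2, let $G$ denote any one hidden individual, Gaussian or not. Then $P=Q=I$ in Lemma A.1(ii), so that lemma needs no Gaussianity. In both cases $g=2m-1$ and $h\ge2$. Fix $j\in G$.

*A family with a second solution.* Let $\mathcal F$ be the set of real tuples $(N,K,T,A_G,d,v)$, with $A_G$ diagonal and $v\in\mathbb R^H\setminus\{0\}$, such that
$$Nv=0,\qquad (K-dI)v=Te_j .$$
It is a vector bundle over $\mathbb R^H\setminus\{0\}$, hence a connected analytic manifold. With $\epsilon=d-a_j$, the pair
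$$Y_0=\epsilon ve_j^\top,\qquad D_0=\epsilon e_je_j^\top$$
solves (10). Since $g(g+1)/2=mg$, system (10) has as many equations as unknowns. We claim that its Jacobian determinant at $(Y_0,D_0)$ is not identically zero on $\mathcal F$.

This Jacobian is the linear system (11) for the tuple $(N,K,T+Y_0,A_G+D_0,a_j,v)$. Passing to that tuple exchanges $d$ with $a_j$ and is an involution of $\mathcal F$. It therefore suffices to find one point of $\mathcal F$ at which (11) has only the zero solution.

*A nondegenerate point.* Take $(N,K)$ in chain form and $d=0$. Let $\Phi(z)$ have one row $\sum_lT_lz^{\nu-l}$ for each chain. This row can be any polynomial row vector of degree below $\nu$. By Lemma A.2, a suitable $v$ exists if $\Phi(z)e_j$ is nonzero and vanishes at $z=0$. By the same lemma, (11) reduces to
$$\Phi(a_l)De_l=0\qquad\text{for all } l\in G,$$
and $D=0$ forces $Y=0$.

For $m=1$, the only chain has length $h\ge2$, and we take $\Phi(z)=z$ and $a_j\neq0$.

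For $m\ge2$, take $m-1$ chains of length $2$ and one of length $h-2m+2\ge1$. Rename the elements of $G$ as $0$ and $i,i'$ for $1\le i<m$, with $j$ renamed $1$. Let the rows of $\Phi$ be $ze_i^\top-e_{i'}^\top$ and $e_0^\top+\sum_ie_{i'}^\top$, and take $A_G$ generic. The equations become
$$D_{i'l}=a_lD_{il},\qquad D_{0l}+\sum_iD_{i'l}=0\qquad(l\in G).$$
The first family and symmetry give $a_{k'}a_iD_{ik}=D_{i'k'}=a_{i'}a_kD_{ik}$. So $D_{ik}=D_{i'k}=D_{i'k'}=0$ for distinct $i,k\in\{1,\dots,m-1\}$. The second family, at $l=i$ and $l=i'$, now gives
$$D_{i0}+D_{ii'}=0,\qquad a_0D_{i0}+a_{i'}D_{ii'}=0 .$$
Hence $D_{i0}=D_{ii'}=0$. The first family then gives $D_{ii}=D_{i'i'}=D_{i'0}=0$, and the second gives $D_{00}=0$. This proves the claim.

*Realization by positive networks.* Return to the original labels, and take $\Sigma=I$ and $k\in H\setminus\{j\}$. Choose a positive network with distinct susceptibilities such that
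$$a_j=\tfrac12,\qquad M_{kk}=\tfrac12(1+M_{kj}),\qquad M_{lj}=2M_{lk}\quad(l\ne j,k).$$
Then $(M-\frac12I)(2e_k-e_j)=ce_j$ with $c=2M_{jk}-M_{jj}+\frac12>0$. This gives a point of $\mathcal F$ with $d=\frac12$, $\epsilon=0$, $v=(2e_k-e_j)/c$ and $\mathbf 1^\top v\ne0$.

By analyticity, there are arbitrarily close points of $\mathcal F$ at which both $\epsilon$ and the Jacobian determinant are nonzero. A transformation (12) with $L$ close to $I$, and with $v\mapsto Lv$, restores the original $T$ and preserves both properties. After adjusting $M_{HS}$, such a point comes from a positive network $M$ close to the chosen one.

Apply Lemma A.1(ii) to $(Y_0,D_0)$, with $Q=P=I$ and $U=I+\epsilon ve_j^\top$. Since $U$ is close to $I$, the matrix $M'$ is a positive network. By (7),
$$n(x_i'-x_i)=-\frac{\epsilon\,(\mathbf 1^\top v)\,V_{ji}}{1+\epsilon v_j}\ne0\qquad(i\in S).$$

By the implicit function theorem, the solution $(Y_0,D_0)$ extends continuously to all nearby $(M,\sigma)$. The diagonal matrix $A_G+D_0$ has distinct entries, so $Q$ and $A'$ can be chosen continuously too. Thus $M'$ remains a positive network with $x'_i\ne x_i$ on an open set of parameters. For $m=1$ we also have $R(M')=R(M)$, and $EM'=EMU=EM$ because $NY=0$. ∎

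### C. Proof of Theorem 2(iii)

Fix $i\in S$. Let $R_G$ and $R_{G^c}$ consist of the columns of $R(M)$ inside and outside $G$, and define the polynomial map
$$\Psi(M,\sigma)=\big(R_{G^c},\ R_G\Sigma_{GG}^2R_G^\top\big).$$
Parameters with the same value of $\Psi$ give equivalent models. Indeed, we keep the distributions outside $G$, and the Gaussian means can be matched because the two matrices $R_G$ have the same range.

Outside a proper algebraic set, the differentials of both $\Psi$ and the rational map $(\Psi,x_i)$ have maximal rank. By the constant rank theorem, it suffices to show that the second maximal rank exceeds the first. This follows if $dx_i$ is nonzero on $\ker d\Psi$ at a dense set of parameters, since one of them then lies in the open set where $d\Psi$ has maximal rank.

*A vector in $\ker d\Psi$.* Start from any positive $M$ with distinct susceptibilities and any $\sigma$. Since $g(g+1)/2>mg$, system (11) has a nonzero solution $(Y,D)$. Write $D=\dot A+\Omega A-A\Omega$, with $\dot A$ diagonal and $\Omega$ skew-symmetric, both supported on $G\times G$. Put
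$$\Sigma_t=[e^{-t\Omega}\Sigma^{-1}\mathbf 1]^{-1},\qquad P_t=\Sigma e^{t\Omega}\Sigma_t^{-1},\qquad U_t=P_t+tY\Sigma^{-1},\qquad M_t=U_t^{-1}MU_t .$$
By (11), equation (6) holds up to $O(t^2)$ with $A'=A+t\dot A$. The proof of Lemma 1(i) then gives (7) up to $O(t^2)$. So the velocity of $(M_t,\Sigma_t)$ at $t=0$ lies in $\ker d\Psi$. Along it,
$$n\dot x_i=-\sum_{k\in G}\ell_kV_{ki},$$
where $\ell_k=\mathbf 1^\top\dot Ue_k$ satisfies
$$\sigma_k\ell_k=\sum_{j\in G}\Omega_{jk}\Big(\sigma_j+\frac{\sigma_k^2}{\sigma_j}\Big)+\sum_{j\in H}Y_{jk}. \tag{14}$$

*Making $\ell\ne0$.* Apply (12) with $L=[\lambda]$ and $\lambda$ close to $\mathbf 1$. This replaces $\sigma_j$ by $\lambda_j\sigma_j$ for $j\in H$. Adjust $M_{HS}$ so that $A_G$, and hence $\Omega$, is unchanged. The right side of (14) becomes
$$\sum_{j\in G}\Omega_{jk}\Big(\lambda_j\sigma_j+\frac{\lambda_k^2\sigma_k^2}{\lambda_j\sigma_j}\Big)+\sum_{j\in H}\lambda_jY_{jk}.$$
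The functions $\lambda_k^2/\lambda_j$ with $j\ne k$, together with the functions $\lambda_j$, are linearly independent. If these expressions vanished identically for all $k$, we would get $\Omega=0$ and $Y=0$, and then $D=0$ by (11). So an arbitrarily small rescaling makes $\ell\ne0$.

*Making $\dot x_i\neq0$.* Choose $i'\in S\setminus\{i\}$, and replace $M$ by $M+w(e_i-e_{i'})^\top$ with $w$ supported on $H$. This leaves $N$, $K$, $A$ and $\ell$ unchanged. To first order, it changes $(V_{ki})_{k\in H}$ by
$$(V_{ii}-V_{i'i})\,\big((I-M)^{-1}\big)_{HH}\,w_H .$$
The matrix here has determinant $\det(I-M_{SS})/\det(I-M)\neq0$. Also $V_{ii}>V_{i'i}$, because $V_{li}\le a_l\max_kV_{ki}$ for every $l\ne i$. Hence some arbitrarily small $w$ makes $\sum_k\ell_kV_{ki}\ne0$. This proves density. ∎

## Appendix C: Proof of Theorem 3

*Proof of (i).* We write $q$ for a universal polynomial in $(n,1/\beta,1/\delta)$, which may grow from line to line. We may assume that $s\ge q\kappa^4$.

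*Step 1.* The distribution of $\hat R$ does not depend on the basis used. We may therefore compute in the coordinates
$$\eta_t=(\sqrt2\,\Sigma)^{-1}\big(y(2t,0)-y(2t-1,0)\big)$$
on the range of $R(M)$. A variable in $[0,1]$ has a fourth cumulant bounded in absolute value by its variance, so $\beta\le\sigma_j^2\le1/4$. The components of $\eta_t$ are thus independent, centered, of unit variance and bounded by $\beta^{-1/2}$. Their fourth cumulants $c_j$ satisfy $\beta\le|c_j|\le1/\beta$. With exact moments, we would have $J_2=I$ and $J_4=J:=\operatorname{diag}(c_ju_j^2)$.

By Chebyshev's inequality, with probability at least $1-\delta/2$, all empirical second and fourth moments are within $q/\sqrt s$ of their means. In particular $\|J_2-I\|\le1/2$, and the $w_t$ span the range of $R(M)$.

Given such data, the conditional density of $u_j$ given the other components of $u$ is at most $1$. For any $b$, the set $\{u_j:|c_ju_j^2-b|\le\rho\}$ has length at most $2\sqrt{2\rho/\beta}$. So with probability at least $1-\delta/2$, we have $\|u\|\le q$ and the diagonal entries of $J$ are at least $1/q$ apart.

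On these events, $\|J_4J_2^{-1}-J\|\le q/\sqrt s$. By Gershgorin's theorem, $J_4J_2^{-1}$ has one real simple eigenvalue near each $J_{jj}$. The eigenvector equation and the gap show that a corresponding unit eigenvector is within $q/\sqrt s$ of $e_j$. Let $\Xi$ be the matrix of these eigenvectors, and let $P_0=\Sigma\Xi\Sigma^{-1}$. The scaling in Step 1 gives
$$\hat R=R(M)P,\qquad P=P_0[P_0^{-1}\mathbf 1],\qquad \rho:=\max\{\|P-I\|,1/s\}\le q/\sqrt s .$$
Since $\hat R_0=EP$, the ordering rule labels the observed individuals correctly.

*Steps 2 and 3.* The differences $\hat R_{k+1}-\hat R_k$ equal $EM^kBP$ exactly. By Lemma 1(ii), $(\tilde E,\tilde M,\tilde B)$ is similar to $(E,M,BP)$. The outputs are invariant under similarity, so we may take the two triples to be equal. Then $\hat\Gamma=\Gamma P$.

Let $z$ be a grid point within $1/s$ of $a_j$. Then $\|(zI-M)^{-1}\|\le2\kappa$ and $\|(zI-A)Pe_j\|\le2\rho$. By (5) and the choice of $\hat a_j$,
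$$\|\hat\Gamma(\hat a_j)e_j\|\le4\kappa\rho .$$
The vector $v=(\tilde U-P)e_j$ satisfies
$$Ev=-\hat\Gamma(\hat a_j)e_j,\qquad (M-\hat a_jI)v=(\hat a_j-a_j)e_j+(\hat a_jI-A)(P-I)e_j .$$
Therefore $\|Z_j(\hat a_j)v\|\le5\kappa\rho$, and $\|v\|\le5\kappa^2\rho$. It follows that $\|\tilde U-I\|\le6\sqrt n\,\kappa^2\rho$.

*Step 4.* We have $\hat M=\tilde U^{-1}M\tilde U$ and $p=(I+\tilde U^{-1}(V-I)P)^\top\mathbf 1/n$. Since $\|M\|,\|V\|\le\sqrt n$, both errors are at most $q\kappa^2/\sqrt s$. This proves (i).

*Proof of (ii).* Almost sure regularity follows from Proposition 1. We bound the two nontrivial terms of $\kappa$ by the distance-to-span argument familiar from smoothed analysis [20]. Let $0<\rho\le1/2$.

Let $Z_j^H(z)$ be the submatrix of $M-zI$ with rows other than $j$ and columns in $H$. For $z\in[0,1]$,
$$\|v_S\|\le\|Z_j(z)v\|,\qquad \|Z^H_j(z)v_H\|\le(2+\sqrt n)\|Z_j(z)v\| .$$
It therefore suffices to bound $\sigma_{\min}(Z^H_j(z))$ from below when $H\neq\emptyset$.

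Fix $z$ and one column of $Z^H_j(z)$. The other columns span at most $n-3$ dimensions of $\mathbb R^{n-1}$, so they are annihilated by a $2\times(n-1)$ matrix with orthonormal rows. By the Cauchy-Binet formula, this matrix has a $2\times2$ minor of absolute value at least $1/n$. The image of the fixed column under it thus has conditional density at most $n\phi^2$. Hence that column is within $\rho$ of the span of the others with probability at most $\pi n\phi^2\rho^2$.

The least singular value is at least $n^{-1/2}$ times the least such distance, so
$$\Pr\big[\sigma_{\min}(Z_j^H(z))\le2\rho\big]\le4\pi n^3\phi^2\rho^2 .$$
This singular value is $1$-Lipschitz in $z$. A union bound over $j$ and over a $\rho$-net of $[0,1]$ with at most $1/\rho$ points gives
$$\Pr\Big[\min_{j,\ z\in[0,1]}\sigma_{\min}(Z_j^H(z))\le\rho\Big]\le4\pi n^4\phi^2\rho .$$

Finally, let $X=M-a_jI$. For $l\ne j$, row $l$ of $M$ is independent of $a_j$ and of the other rows. The number $1/\|X^{-1}e_l\|$ is the distance from row $l$ of $X$ to the span of the other rows. It is at most $\rho$ with probability at most $2\sqrt n\,\phi\rho$. For the remaining column, take any $k\ne j$ and use
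$$M_{jk}X^{-1}e_j=e_k-\sum_{l\ne j}X_{lk}X^{-1}e_l,$$
together with $|X_{lk}|\le1$ and $\Pr[M_{jk}\le\rho]\le\phi\rho$. Taking $1/\rho$ to be a suitable polynomial in $(n,\phi,1/\delta)$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Proof of (i).* For susceptibilities and self-appraisals in $(0,1)$, the map $(A,C,\gamma)\mapsto AW(\gamma)$ is a diffeomorphism onto the networks whose graph is the given one with all self-loops added. By the proof of Corollary 1 and Fubini's theorem, almost every $(A,C)$ has the following property: for almost every $\gamma$, the network $AW(\gamma)$ is regular for every observed pair. Fix such an $(A,C)$, and let $\kappa(\gamma)$ be the largest condition number over these pairs.

The function $\kappa(\gamma)$ is semialgebraic. It therefore satisfies an equation $\sum_{k=0}^{k_0}f_k(\gamma)\kappa(\gamma)^k=0$, where the $f_k$ are polynomials, $k_0\ge1$ and $f_{k_0}\not\equiv0$. Since $\kappa\ge1$, this gives $\kappa(\gamma)\le c/|f_{k_0}(\gamma)|$ on the unit cube, for a constant $c$.

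For a nonzero polynomial $f$, the set $\{\gamma\in[0,1]^n:|f(\gamma)|\le\rho\}$ has volume $O(\rho^\alpha)$ for some $\alpha>0$ [21]. By (9), the density of $\gamma(t)$ given the past is at most $t^n$. Hence
$$\Pr\big[\kappa(\gamma(t))>2^{t/8}\big]=O\big(t^n2^{-\alpha t/8}\big),$$
which is summable in $t$.

If $\kappa(\gamma(t))\le2^{t/8}$ and $t$ is large, Theorem 3(i) applies to each individual with $s=2^t$, $\varepsilon=1/t$ and $\delta=t^{-2}$. By the Borel-Cantelli lemma, almost surely $|p_i(t)-F_i(\gamma(t))|\le1/t$ for all $i$ and all large $t$.

*Proof of (ii).* By (i) and (9), $\gamma(t+1)-F(\gamma(t))\to0$. The map $F:[0,1]^n\to\Delta_n$ is uniformly continuous, so $\gamma(t+k)-F^k(\gamma(t))\to0$ for each fixed $k$. Global asymptotic stability on the compact set $\Delta_n$ implies that $F^k\to x^*$ uniformly. Letting $t\to\infty$ and then $k\to\infty$ gives $\gamma(t)\to x^*$. By (i), $p(t)\to x^*$ as well. ∎
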